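\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{corollary}[thm]{Corollary}
\newcommand{\ind}{\mathbf{1}}

\title{The Moran process with type-specific connection graphs\\ is PSPACE-complete to predict}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-graphs Moran process of Melissourgos, Nikoletseas, Raptopoulos and Spirakis \cite{MNRS}, residents of fitness $1$ and mutants of fitness $r$ compete for $n$ nodes, and each type sends its offspring along a graph of its own. The fixation probability is the probability that one randomly placed mutant takes over. It has an FPRAS when both types use the same undirected graph and $r\ge1$, and also when the mutant graph is complete and $r$ is large enough in terms of the undirected resident graph. The general case was left open.

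We settle this case. For every fixed rational $r>0$ and every $\epsilon\in(0,1)$, it is PSPACE-complete to distinguish fixation probability at least $1-n^{-\Omega(1)}$ from fixation probability at most $2^{-n^{1-\epsilon}}$. This holds for connected, undirected, unweighted graphs of unbounded degree, even if the mutant graph is obtained from the resident graph by adding edges. So there is no FPRAS unless $\mathrm{BPP}=\mathrm{PSPACE}$, although fitness is constant and the process is monotone.

Two further problems are PSPACE-complete as a consequence. One is to decide whether given additional edges help a neutral mutant. The other is to recognise approximate best responses of the residents, for a fixed tolerance in $(0,1/(r+1))$, in the game where each type chooses its graph.
\end{abstract}

\section{Introduction}

The Moran process \cite{M58} describes how a mutation spreads through a population of fixed size. In the version of Lieberman, Hauert and Nowak \cite{L05}, individuals occupy the nodes of a graph and offspring replace neighbours. On an undirected graph the outcome is easy to estimate. The process ends after polynomially many steps in expectation, so one can simulate it \cite{D14}.

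Melissourgos et al.\ \cite{MNRS} allowed a mutation to change the neighbours of an individual as well as its fitness. Their model has a resident graph $G_R$ and a mutant graph $G_M$. They gave an approximation scheme for a special case in which $G_M$ is complete. They also showed that the fixation probability can be exponentially small, so that plain simulation cannot estimate it within a small relative error. This is an obstacle to one method only. It leaves room for a better sampling algorithm, and it says nothing about additive error.

We show that, unless PSPACE has efficient algorithms, no efficient method can even tell whether the mutant is almost sure to win or almost sure to lose. Giving each type its own undirected graph is enough to make the process as hard to predict as an arbitrary computation in polynomial space.

\medskip
\noindent\textbf{A motivating example.} Consider a mutation that leaves the reproductive rate unchanged and makes offspring more mobile. A mutant can reach every site that a resident can reach, and some others. Does the extra mobility raise its fixation probability above the neutral value $1/n$? This is the first question studied by Tkadlec, Kaveh, Chatterjee and Nowak \cite{TKCN}. They found that extra edges tend to help, but not always. One would like a criterion that can be read off the two graphs. Our results show that the question is PSPACE-complete, and that the extra edges can push the fixation probability close to either $1$ or $0$.

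\section{Definitions}

We write $0$ for the resident type and $1$ for the mutant type, and put $\bar\tau=1-\tau$. The \emph{resident graph} $G_R=(V,E_R)$ and the \emph{mutant graph} $G_M=(V,E_M)$ are simple, connected, undirected and unweighted, and $n=|V|$. The pair is \emph{nested} if $E_R\subseteq E_M$. Residents have fitness $1$ and mutants have fitness $r$, a fixed positive rational.

At the start one uniformly random node is a mutant and the others are residents. In each step a node is chosen with probability proportional to its fitness. It passes its type to a uniformly random neighbour, taken in $G_R$ if it is a resident and in $G_M$ if it is a mutant. With probability $1$, all nodes eventually have the same type. The \emph{fixation probability} $f(G_R,G_M;r)$ is the probability that this type is $1$.

In the game of \cite{MNRS}, the residents choose $G_R$ to minimise $f$ and the mutants choose $G_M$ to maximise it. We call $G_R$ an \emph{$\epsilon$-best response} to $G_M$ if $f(G_R,G_M;r)\le f(G,G_M;r)+\epsilon$ for every connected graph $G$ on $V$.

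A \emph{quantified Boolean formula} $\Phi$ is a CNF formula $\varphi(z_1,\dots,z_m)$ whose variables are quantified, existentially or universally, in the order $z_1,\dots,z_m$. Deciding its truth is PSPACE-complete \cite{SM73}. We denote the truth value of $\Phi$ by $\chi\in\{0,1\}$.

We write $A=A'\pm A''$ for $|A-A'|\le A''$, and $x\equiv\tau$ if all coordinates of $x$ equal $\tau$.

\section{Our Results}

\begin{thm}\label{main}
Fix a rational $r>0$ and $\epsilon\in(0,1)$. There are a constant $\gamma>0$ and a polynomial-time algorithm that maps each quantified Boolean formula $\Phi$ to a nested pair of connected undirected graphs on $n\ge m$ nodes such that
\begin{align*}
f(G_R,G_M;r)&\ge 1-n^{-\gamma}&&\text{if $\Phi$ is true},\\
f(G_R,G_M;r)&\le 2^{-n^{1-\epsilon}}&&\text{if $\Phi$ is false}.
\end{align*}
\end{thm}

In Section \ref{sec:chain} we record that fixation probabilities can be compared in polynomial space. Together with Theorem \ref{main}, this gives the following.

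\begin{corollary}\label{cor}
For every fixed rational $r>0$, the following hold even on nested pairs.
\begin{enumerate}
\item Deciding whether $f(G_R,G_M;r)\ge1/2$ is PSPACE-complete.
\item It is PSPACE-hard to approximate $f$ within any constant additive error less than $1/2$, or within a factor $2^{n^{1-\epsilon}}$ for any fixed $\epsilon\in(0,1)$. In particular, there is no FPRAS unless $\mathrm{BPP}=\mathrm{PSPACE}$.
\item For $r=1$, deciding whether $f(G_R,G_M;1)>f(G_R,G_R;1)$ is PSPACE-complete.
\end{enumerate}
\end{corollary}

Part 2 is close to best possible. The constant answer $1/2$ has additive error at most $1/2$, and it is correct within a factor $2^{O(n\log n)}$ by Lemma \ref{finish} below.

Determining best responses is named in \cite{MNRS} as a major open problem. In Section \ref{sec:game} we show that recognising an $\epsilon$-best response of the residents is PSPACE-complete, for every fixed rational $\epsilon\in(0,1/(r+1))$.

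The main difficulty in proving Theorem \ref{main} is that the process is both monotone and asynchronous. An extra mutant never harms the mutants, so there is no negation. The usual remedy stores each bit together with its complement and updates both on a clock. Here there is no clock. Moreover, in continuous time and from a fixed initial state, the types of any two nodes are nonnegatively correlated at all times \cite{H77}. We therefore do not simulate a machine step by step. We encode the formula in a stationary distribution, in four stages.

\begin{itemize}
\item In Section \ref{sec:bits} each quantifier becomes a threshold test on an average over two fair coins. We describe bits, ordered from slow to fast, and show that certain conditions of approximate equilibrium force them to evaluate $\Phi$.
\item In Section \ref{sec:rules} we obtain the exponentially different speeds that these bits need from monotone rules with polynomially bounded rates. Each bit is stored in a two-colour urn that very rarely changes its majority.
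\item In Section \ref{sec:module} we implement the rules by pairwise reproduction on a nested pair of undirected graphs with node weights, which we call a \emph{module}. Under weak noise, a module is exponentially more likely to be entirely of type $\chi$ than entirely of type $\bar\chi$.
\item In Section \ref{sec:graphs} we join many modules to common hubs. The hubs create the node weights and supply the noise. The bias of one module is raised to a power large enough to determine which type takes over.
\end{itemize}

\section{Previous Work}

For a single undirected graph, D\'iaz et al.\ \cite{D14} gave an FPRAS for the fixation probability when $r\ge1$, and for the extinction probability when $r>0$. Faster algorithms appear in \cite{CIN17,GLR}. On a single digraph the absorption time can be exponential \cite{DGRS}.

For two graphs, \cite{MNRS} gives an FPRAS when $G_M$ is complete and $r>2c(1+1/(n-2))$, where $c$ is the largest ratio between the degrees of adjacent nodes of $G_R$. Tkadlec et al.\ \cite{TKCN} study neutral mutants on small graphs, island models and lattices, and show that the clique is not always a best response. Petsinis et al.\ \cite{PPTK} let fitness depend on the node. They give an FPRAS on undirected graphs when mutants are at least as fit as residents everywhere and the fitnesses are polynomially related. They also prove that \emph{choosing} an optimal initial set of mutants is NP-hard to approximate, and they transfer this to the two-graphs process on weighted digraphs. We know of no earlier published hardness result for \emph{evaluating} the fixation probability in the model of \cite{MNRS}.

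The closest result is due to Ibsen-Jensen, Chatterjee and Nowak \cite{IJCN}. They prove PSPACE-completeness for evolutionary games on graphs, where fitness is determined by a matrix game played with the neighbours. Their two graphs describe interaction and replacement, and both types share them. In our setting the fitness of an individual depends only on its own type. Monotone majority dynamics are also known to give PSPACE-complete problems, under block-sequential updates \cite{GMST} and under synchronous updates on digraphs \cite{CLPT}. In those models the update schedule provides a clock.

Several of our tools are borrowed. Replacing quantifiers by random choices goes back to Papadimitriou \cite{P85}. The urn is the Mabinogion urn \cite{W91,FH08}. The continuous-time form of the Moran process is used in \cite{DGRS}, and our monotone couplings are the standard ones for spin systems \cite{Lig}. The Poisson comparison inside Lemma \ref{domination} is a weak form of a theorem of Broman \cite{B07}, and we include a short proof of the form that we need.

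\section{Markov Chain Abstraction and Inclusion in PSPACE}\label{sec:chain}

We run the process in continuous time. A resident $u$ imposes its type on each neighbour in $G_R$ at rate $1/\deg_{G_R}(u)$. A mutant $u$ imposes its type on each neighbour in $G_M$ at rate $r/\deg_{G_M}(u)$. The sequence of distinct states visited has the same law as in discrete time, so $f$ is unchanged.

\begin{lem}\label{finish}
Let $n$ be large in terms of $r$, and let $1\le j<n$. From any state with at most $j$ nodes of type $\bar\tau$, type $\tau$ takes over within time $n^3$ with probability at least $n^{-3j}$.
\end{lem}

\begin{proof}
In every non-absorbing state, connectivity implies that type $\tau$ gains a node at rate at least $\min(r,1)/n$. The total rate of change is at most $\max(r,1)n$. So with probability at least $(\min(r,1/r)/n^2)^j$, all changes until absorption are gains for $\tau$. Given any such sequence of changes, its expected duration is at most $n^2/\min(r,1)$. Markov's inequality completes the proof.
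\end{proof}

The next lemma uses a standard argument. Membership in PSPACE for related models is shown in \cite{IJCN}.

\begin{lem}\label{pspace}
A fixation probability, or the difference of two fixation probabilities, can be compared exactly with a given rational in polynomial space.
\end{lem}

\begin{proof}
The probabilities of fixation from the $2^n$ mutant sets, together with their average $f$ over singletons, are the unique solution of a linear system of order $2^n+1$. After denominators are cleared, each coefficient is an integer computable in polynomial time. By Cramer's rule, $f$ is a ratio of two determinants. Integer determinants and integer arithmetic can be computed in space polylogarithmic in the input length \cite{Ber,Bor}. We run these algorithms and recompute each coefficient whenever it is read. This takes space polynomial in the size of the original input.
\end{proof}

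For the rest of the paper we fix $r$, $\epsilon$ and $\Phi$. The construction has a size parameter $\ell\ge m$, polynomial in the length of $\Phi$. By adding unused quantified variables, we may assume that $\ell$ exceeds any constant that depends only on $r$ and $\epsilon$. We use this without further comment, in particular to bound polynomials in $\ell$ by $2^\ell$.

\section{Encoding a Formula in a Monotone Process}

\subsection{Balanced Distributions}\label{sec:bits}

We use an ordered list of bits $x=(x_1,\dots,x_B)$. Each bit $j$ has an \emph{intensity} $\lambda_j(x)$, which should be thought of as its rate of flipping on its own time scale. There are three kinds of bits.
\begin{itemize}
\item A \emph{coin} has $\lambda_j(x)=1$.
\item A \emph{sampler} watches a later bit $l$, and has $\lambda_j(x)=1+\ind\{x_l\ne x_j\}$.
\item A \emph{gate} has a non-constant monotone Boolean function $g_j$ of at most $3000$ earlier bits, its inputs. A set $I$ of inputs \emph{forces} $\tau$ if $g_j=\tau$ whenever all bits in $I$ equal $\tau$. The intensity $\lambda_j(x)$ is the number of sets that force $\bar x_j$ and on which $x$ equals $\bar x_j$. Thus $\lambda_j(x)=0$ if $x_j=g_j(x)$, and $\lambda_j(x)\ge1$ otherwise.
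\end{itemize}

Replace the literals $z_i$ and $\neg z_i$ of $\varphi$ by new variables $a_i$ and $b_i$. This gives a monotone formula $\varphi^+$. The list consists of a \emph{register}, followed by \emph{levels} $1,\dots,m+1$.
\begin{itemize}
\item Level $m+1$ consists of AND and OR gates of fan-in at most two that compute $\varphi^+$, in topological order. Its output gate is called $Z_{m+1}$.
\item Level $i\le m$ consists of $3000$ samplers watching $Z_{i+1}$, then a gate $Z_i$, then two coins $a_i,b_i$. The function of $Z_i$ is $1$ when at least a fraction $t_i$ of these samplers equal $1$. Here $t_i=11/24$ if $z_i$ is existential, and $t_i=13/24$ if it is universal.
\item Let $\ell$ be the total number of bits in the levels. The register consists of $4\ell$ samplers watching $Z_1$. Thus $B=5\ell$.
\end{itemize}

Put $\eta=1/(200B)$. A distribution $\mu$ on $\{0,1\}^B$ with full support is \emph{balanced} if, for every $j$ and every assignment $\sigma$ to $x_1,\dots,x_{j-1}$,
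\begin{equation}\label{balance}
\bigl|\mathbb{E}_\mu[(1-2x_j)\lambda_j(x)\mid\sigma]\bigr|\le\eta .
\end{equation}
In words, given all earlier bits, bit $j$ flips up about as often as it flips down.

\begin{lem}\label{static}
If $\mu$ is balanced, then
\[
\mu(x\equiv\chi)\ge0.65^{4\ell}\,4^{-\ell}
\qquad\text{and}\qquad
\mu(\text{all register bits equal }\bar\chi)\le0.35^{4\ell}.
\]
\end{lem}

\begin{proof}
For a sampler watching $l$ we have $(1-2x_j)\lambda_j(x)=1+x_l-3x_j$. So \eqref{balance} gives
\begin{equation}\label{three}
\begin{aligned}
\mu(x_j=1\mid\sigma)&=(1\pm\eta)/2&&\text{for a coin},\\
\mu(x_j=1\mid\sigma)&=\bigl(1+\mu(x_l=1\mid\sigma)\pm\eta\bigr)/3&&\text{for a sampler},\\
\mu(x_j\ne g_j(x)\mid\sigma)&\le\eta&&\text{for a gate}.
\end{aligned}
\end{equation}

We define a Boolean function $F_i$ of the coins that precede level $i$. Put $F_{m+1}=\varphi^+$. Let $F_i(\cdot)$ be the OR of $F_{i+1}(\cdot,1,0)$ and $F_{i+1}(\cdot,0,1)$ if $z_i$ is existential, and their AND if $z_i$ is universal. Each $F_i$ is monotone, and $F_1=\chi$. We show by downward induction that, for every assignment $\sigma$ to all bits before level $i$,
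\begin{equation}\label{induct}
\mu(Z_i\ne F_i(\sigma)\mid\sigma)\le1/50 .
\end{equation}
For $i=m+1$, a union bound over the gates gives the bound $B\eta$.

Let $i\le m$, and let $q$ be the average of $F_{i+1}(\sigma,a,b)$ over the four pairs $(a,b)$. Monotonicity gives
\[
\begin{array}{c|cc}
 &F_i(\sigma)=0&F_i(\sigma)=1\\\hline
z_i\text{ existential}&q\le1/4&q\ge1/2\\
z_i\text{ universal}&q\le1/2&q\ge3/4
\end{array}
\]
So $(1+q)/3$ is at least $t_i+1/24$ if $F_i(\sigma)=1$, and at most $t_i-1/24$ if $F_i(\sigma)=0$.

Condition on any prefix that extends $\sigma$ and stops before $a_i$. The pair $(a_i,b_i)$ is then within total variation distance $\eta$ of uniform. By induction, $Z_{i+1}=1$ with conditional probability $q\pm(\eta+1/50)$. By \eqref{three}, each sampler of level $i$ therefore equals $1$ with probability $(1+q)/3\pm0.01$, given any values of the earlier samplers of that level. Since $1/24-0.01>0.03$, comparison with a binomial variable and Hoeffding's inequality show that the fraction of ones lies on the wrong side of $t_i$ with probability at most $\exp(-2\cdot0.03^2\cdot3000)<0.01$. The gate $Z_i$ adds an error of at most $\eta$. This proves \eqref{induct}.

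By \eqref{induct} for $i=1$ and \eqref{three}, each register bit equals $\chi$ with probability at least $0.65$, given any values of the earlier bits. This proves the second inequality of the lemma. Every other bit equals $\chi$ with probability at least $1/4$, given that all earlier bits do. For gates this holds because a non-constant monotone function maps the all-$\chi$ input to $\chi$. The first inequality follows by multiplying these bounds.
\end{proof}

\subsection{Slow Bits from Urns}\label{sec:rules}

We now introduce \emph{cells}, each of type $0$ or $1$. Bit $j$ is represented by an \emph{urn} $C_j$ of
\[
K_j=B(B+2-j)
\]
cells, one of which is its \emph{head} $c_j$. There are two more cells $o_0$ and $o_1$, the \emph{sources}. The source $o_\tau$ is \emph{correct} if it has type $\tau$.

A \emph{rule} $(\tau,I,v)$ consists of a type $\tau$, a nonempty set $I$ of cells and a target cell $v$, and it has a weight. It is \emph{active} in a configuration $y$ if all cells in $I$ have type $\tau$ and $y_v=\bar\tau$. We include the following rules for both values of $\tau$, keeping repetitions.
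\begin{itemize}
\item \emph{Urn rules}, of weight $1$: the rule $(\tau,\{u,u'\},v)$ for each $j$ and each ordered triple $(u,u',v)\in C_j^3$.
\item \emph{Repair rules}, of weight $1$: the rule $(\tau,\{u\},o_\tau)$ for each cell $u$.
\item \emph{Input rules}, of weight $\theta$. If bit $j$ is a coin or a sampler, we include $(\tau,\{o_\tau\},c_j)$. If it is a sampler watching $l$, we also include $(\tau,\{c_l\},c_j)$. If it is a gate, we include $(\tau,\{c_i:i\in I\},c_j)$ for each set $I$ that forces $\tau$.
\end{itemize}
Here $\theta=Q^{-12}$, where $Q$ is the number of rules. This number is polynomial in $\ell$. It is at least the number of cells and at least $\sum_jK_j^2$.

Let $R_v(y)$ be the total weight of the active rules with target $v$, and let $R(y)=\sum_vR_v(y)$. An urn is \emph{mixed} if it contains both types. A configuration is \emph{unanimous} if all cells have the same type. It is \emph{at rest} if both sources are correct and no urn is mixed. We identify a configuration at rest with the vector $x\in\{0,1\}^B$ of the types of its urns.

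At rest only input rules can be active, and $R_{c_j}=\theta\lambda_j(x)$. We put $\Lambda(x)=\sum_j\lambda_j(x)$, so that $1\le\Lambda(x)\le Q$. If $y$ is neither at rest nor unanimous, then an urn rule or a repair rule is active, so $1\le R(y)\le Q$.

A \emph{realization} of the rules is a finite irreducible Markov chain, together with a map from its states onto the configurations, that has two properties.
\begin{enumerate}
\item[(R1)] Every step changes exactly one cell.
\item[(R2)] From a state whose configuration $y$ is not unanimous, the next step changes $v$ with probability $R_v(y)/R(y)\pm\theta$, for every cell $v$.
\end{enumerate}
The errors in (R2) may depend on the state in any way.

\begin{lem}\label{urns}
The stationary distribution $\pi$ of any realization satisfies
\[
\pi(\text{at rest with }x\equiv\chi)\ \ge\ 2^\ell Q^{-7}\,\pi(y\equiv\bar\chi).
\]
\end{lem}

\begin{proof}
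A \emph{cycle} runs from a state at rest to the next state at rest. A \emph{launch} of an urn is a step that makes it mixed. The launch \emph{crosses} if the urn has the opposite type when it next ceases to be mixed. Put $\rho_j=2^{1-K_j}$. We first prove three claims.

\begin{claim}\label{return}
From any state, the expected number of steps until the next state at rest is at most $Q^4$.
\end{claim}

\begin{proof}
If a rule of weight $1$ is active, its target changes next with probability at least $1/(2Q)$. In a non-unanimous configuration with exactly one incorrect source, a repair rule for that source is active. If both sources are incorrect, let $\tau$ be the type of some urn cell. Then $o_\tau$ can repair $o_{\bar\tau}$, after which that urn cell can repair $o_\tau$. A unanimous configuration is left in one step. So from any state, both sources are correct within three steps with probability at least $1/(4Q^2)$.

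Suppose that both sources are correct and some urn is mixed. The law of the next change is within total variation distance $2Q\theta$ of the ideal law that picks a uniformly random active urn rule. In an urn of size $K$ with $k$ mutants, the active urn rules that add a mutant and those that remove one number
\begin{equation}\label{urnrates}
(K-k)k^2\qquad\text{and}\qquad k(K-k)^2,
\end{equation}
respectively. So an ideal move of this urn goes up with probability $k/K$. It changes $k(K-k)$ by $-(K-2k)^2/K-1\le-1$ in expectation. The sum of $k(K-k)$ over all urns is at most $Q/4$. Hence the ideal chain comes to rest in at most $Q/4$ expected steps, and within $Q$ steps with probability at least $3/4$. The realization does so with probability at least $3/4-2Q^2\theta\ge1/2$.

Thus any block of $Q+3$ steps meets a state at rest with probability at least $1/(8Q^2)$. The claim follows.
\end{proof}

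\begin{claim}\label{cross}
Given the history up to and including a launch of $C_j$, this launch crosses with probability between $\rho_j\exp(-Q^{-8})$ and $\rho_j\exp(Q^{-8})$.
\end{claim}

\begin{proof}
Write $K=K_j$, and suppose that $C_j$ has $k$ mutants with $0<k<K$. The configuration is then not unanimous. By (R2), the probabilities that $k$ goes up and down, multiplied by $R(y)$, equal the two numbers in \eqref{urnrates} up to an error of $2Q^2\theta$. Both numbers are at least $1$. So the ratio of the two probabilities is within a factor $e^{s}$ of $k/(K-k)$, where $s=5Q^2\theta$.

Define $\psi_\pm(k)=\sum_{i<k}\binom{K-1}{i}e^{\mp si}$. The ratio of the increment of $\psi_\pm$ below $k$ to its increment above $k$ is $e^{\pm s}k/(K-k)$. Therefore, while the urn is mixed, $\psi_+(k)$ is a supermartingale and $\psi_-(k)$ is a submartingale. By optional stopping, the probability of reaching $K$ before $0$ from $k=1$ lies between $1/\psi_-(K)$ and $1/\psi_+(K)$. Both are within a factor $e^{sK}$ of $2^{1-K}$, and $sK\le Q^{-8}$. The case $k=K-1$ is symmetric.
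\end{proof}

\begin{claim}\label{cycle}
In a cycle that starts from any state with bits $x$, bit $j$ ends with a changed value with probability
\[
\rho_j\bigl(\lambda_j(x)/\Lambda(x)\pm4Q^{-4}\bigr).
\]
The probability that some launch of $C_j$ crosses during the cycle is at most $2\rho_j$.
\end{claim}

\begin{proof}
The first step launches $C_j$ with probability $\lambda_j(x)/\Lambda(x)\pm Q\theta$. We bound the expected number of later launches.

From a configuration that is neither at rest nor unanimous, a step is a launch with probability at most $2Q\theta$, because no urn rule is active in an unmixed urn. By Claim \ref{return}, such steps contribute at most $2Q^5\theta$.

To reach a unanimous configuration, the cycle must first make a source incorrect. No rule does this, so it has probability at most $2\theta$ per step and at most $2Q^4\theta$ in all. Afterwards the cycle lasts at most $Q^4$ steps in expectation. So launches from unanimous configurations contribute at most $2Q^8\theta$.

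The expected number of later launches is thus at most $3Q^{-4}$. Unless a later launch of $C_j$ crosses, bit $j$ changes exactly when the first step is a crossing launch of $C_j$. Both statements now follow from Claim \ref{cross}.
\end{proof}

We can now prove the lemma. Let $\pi^*$ be $\pi$ conditioned on being at rest. It is stationary for the chain observed at rest. Start a cycle from $\pi^*$, and let $x$ and $x'$ be its initial and final bits. Fix an assignment $\sigma$ to the first $j-1$ bits, and let $\ind_\sigma$ be its indicator. By stationarity,
\[
0=\mathbb{E}\bigl[\ind_\sigma(x)(x_j'-x_j)\bigr]+\mathbb{E}\bigl[(\ind_\sigma(x')-\ind_\sigma(x))\,x_j'\bigr].
\]
The probabilities of entering and of leaving $\sigma$ are equal. So the last term is at most
\[
\pi^*(\sigma)\sum_{i<j}2\rho_i\le2^{2-B}\rho_j\,\pi^*(\sigma)
\]
in absolute value, since $\rho_{i-1}=2^{-B}\rho_i$. We apply Claim \ref{cycle} to the other term and divide by $\rho_j$ to get
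\[
\Bigl|\sum_{x}\ind_\sigma(x)\frac{\pi^*(x)}{\Lambda(x)}(1-2x_j)\lambda_j(x)\Bigr|\le\bigl(4Q^{-4}+2^{2-B}\bigr)\pi^*(\sigma).
\]
Let $\mu(x)$ be the distribution proportional to $\pi^*(x)/\Lambda(x)$. It has full support, and $\mu(x)$ is within a factor $Q$ of $\pi^*(x)$. Since $\Lambda\le Q$ and $Q(4Q^{-4}+2^{2-B})\le\eta$, it is balanced. Lemma \ref{static} gives
\[
\pi^*(x\equiv\chi)\ge Q^{-1}\,0.65^{4\ell}\,4^{-\ell}.
\]

On the other hand, $\pi(y\equiv\bar\chi)/\pi(\text{at rest})$ is the expected number of visits to $\{y\equiv\bar\chi\}$ in a cycle started from $\pi^*$. Such a visit requires that all register bits equal $\bar\chi$ at the start, or that some launch crosses. By Lemma \ref{static} and Claims \ref{return} and \ref{cycle}, the expectation is at most
\[
Q^4\Bigl(Q\cdot0.35^{4\ell}+2\sum_j\rho_j\Bigr)\le2Q^5\,0.35^{4\ell},
\]
where we used $\sum_j\rho_j\le4\cdot2^{-10\ell}$. The lemma follows because $(0.65/0.35)^4>8$.
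\end{proof}

\section{From Rules to Two Graphs}

\subsection{The Module}\label{sec:module}

A rule tests several cells at once and acts in one direction. Reproduction involves only two nodes, and an undirected edge acts in both directions. We bridge this gap by letting nodes act at very different rates.

Put $\delta=Q^{-c_0}$, where $c_0$ is a sufficiently large absolute integer constant. In this subsection $O^*(A)$ denotes a quantity of absolute value at most $Q^{O(1)}A$, with an exponent that does not depend on $c_0$.

The \emph{module} has a node set $U$ and two kinds of undirected edges. \emph{Shared} edges can be used by both types, and \emph{mutant} edges only by mutants.
\begin{itemize}
\item Each cell $v$ is a node, called a \emph{centre}. It has shared edges to a \emph{fast port} $v'$ and a \emph{slow port} $v''$.
\item Each rule $(1,I,v)$ has a \emph{trigger} node. The trigger has a shared edge to $u'$ for each $u\in I$, and a mutant edge to $v$.
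\item Each rule $(0,I,v)$ has a trigger node and a \emph{relay} node. For each $u\in I$, the trigger has a mutant edge to $u'$ and a shared edge to $u''$. The relay has shared edges to the trigger and to $v$. We call $v$ the centre of this relay.
\end{itemize}
A node $u$ of type $\tau$ imposes its type across each edge available to that type at rate $s_\tau(u)$. These \emph{strengths} are as follows, where $w\in\{1,\theta\}$ is the weight of the rule.
\[
\begin{array}{c|ccccc}
 &\text{centre}&\text{fast port}&\text{slow port}&\text{trigger}&\text{relay}\\\hline
s_0&\delta^{-1}&\delta^2&\delta^4&w\delta^4&\delta\\
s_1&1&\delta^3&\delta^5&w\delta^5&\delta^6
\end{array}
\]
There is also \emph{noise}: every node is set to type $\tau$ at a rate $\nu_\tau\in(0,\delta^6]$. We have $|U|\le5Q$. So for large $c_0$,
\begin{equation}\label{sizes}
4|U|^2\le\delta^{-1},\qquad \delta^6\le s_1(u)\le1,\qquad s_1(u)\le\delta\,s_0(u),
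\end{equation}
and the sum of all rates in the module, over both types, is at most $\delta^{-2}$.

\begin{thm}\label{module}
Let $\alpha$ and $\beta$ be the stationary probabilities that all nodes of the module have type $\bar\chi$ and type $\chi$, respectively. Then $\beta\ge2^\ell\delta^3\min(\nu_0,\nu_1)^2\,\alpha$.
\end{thm}

The proof rests on the following lemma. The configuration $y$ of a module state is the vector of types of its centres.

\begin{lem}\label{gadget}
The module, observed just after each change of a centre, is a realization of the rules. Moreover, from any state with $y\equiv\tau$, the expected time spent with all nodes of type $\tau$ before the next change of a centre is at least $1$.
\end{lem}

\begin{proof}
Noise makes the observed chain irreducible on $\{0,1\}^U$, and (R1) is clear. Fix an initial state with configuration $y$. For a set $A$ of states, let $t(A)$ be the expected time spent in $A$ before the first change of a centre. Let $t_0<\infty$ be the expected time of that change, and put $\hat t=t_0+\delta^{-5}$. Note that $1\le\delta^5\hat t$.

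We repeatedly use two facts. The expected number of changes of a given kind is the expected integral of their rate. Also, the numbers of changes of one node in the two directions differ by at most $1$.

\medskip\noindent\emph{Ports and relays.} Let $\mathcal D$ be the set of states in which some port or relay disagrees with its centre. A port or relay that disagrees is corrected at rate at least $1$. One that agrees can be changed only by triggers and noise, at rate $O^*(\delta^4)$. Hence
\begin{equation}\label{ports}
t(\mathcal D)=O^*(1+\delta^4t_0)=O^*(\delta^4\hat t).
\end{equation}

\noindent\emph{Triggers.} Consider a rule $(\tau,I,v)$ with $y_v=\bar\tau$. Call its trigger \emph{right} if it has type $\tau$ and the rule is active, or if it has type $\bar\tau$ and the rule is inactive. Otherwise call it \emph{wrong}. The centre $v$ cannot act on this trigger. For $\tau=0$ they are not adjacent, and for $\tau=1$ the centre is a resident at the end of a mutant edge. So the trigger always changes at rate $O^*(\delta)$, and the expected number of its changes from states in $\mathcal D$ is $O^*(\delta^5\hat t)$. Outside $\mathcal D$ its rates are as follows.
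\[
\begin{array}{l|ll}
 &\text{wrong to right}&\text{right to wrong}\\\hline
\tau=1,\text{ active}&\ge\delta^3\ \text{ (mutant fast port)}&O^*(\delta^6)\\
\tau=1,\text{ inactive}&\ge\delta^2\ \text{ (resident fast port)}&O^*(\delta^3)\\
\tau=0,\text{ active}&\ge\delta^4\ \text{ (resident slow port)}&O^*(\delta^6)\\
\tau=0,\text{ inactive}&\ge\delta^3\ \text{ (mutant fast port)}&O^*(\delta^4)
\end{array}
\]
In each row the first rate is at least $\delta^4$, and the second is $O^*(\delta)$ times the first. Comparing the numbers of changes in the two directions, and using \eqref{ports}, we get
\begin{equation}\label{triggers}
t(\text{the trigger is wrong})=O^*(\delta\hat t).
\end{equation}

\noindent\emph{Centres.} Let $p_v$ be the probability that $v$ is the first centre to change. It is the expected integral of the rate of that change. We claim that
\begin{equation}\label{centres}
p_v=\delta^5R_v(y)\,t_0+O^*(\delta^6\hat t).
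\end{equation}
Noise contributes at most $\delta^6t_0$. The ports of $v$ contribute at most $2\delta^2t(\mathcal D)=O^*(\delta^6\hat t)$.

Suppose that $y_v=0$. The relays contribute $O^*(\delta^6t_0)$. By \eqref{triggers}, the trigger of a rule $(1,I,v)$ of weight $w$ contributes $w\delta^5t_0\ind\{\text{active}\}+O^*(\delta^6\hat t)$. This gives \eqref{centres}.

Suppose that $y_v=1$. Apart from ports and noise, only relays can change $v$. Consider the relay of a rule $(0,I,v)$ of weight $w$. When it is a resident, it changes at rate $1+O(\delta^5)$. When it is a mutant, it changes at rate $w\delta^4\ind\{\text{the trigger is a resident}\}+\nu_0$. Comparing the two directions, and using \eqref{ports} and \eqref{triggers}, we get
\[
t(\text{the relay is a resident})=w\delta^4t_0\ind\{\text{active}\}+O^*(\delta^5\hat t).
\]
A resident relay changes $v$ at rate $\delta$, so \eqref{centres} holds in this case too.

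\medskip
Now let $y$ be non-unanimous, so that $R(y)\ge\theta=Q^{-12}$. With $W=\delta^5R(y)t_0$, equation \eqref{centres} reads
\[
p_v=W\,R_v(y)/R(y)+O^*(\delta(W+1)).
\]
The $p_v$ sum to $1$, so $W=1+O^*(\delta)$. Hence $p_v=R_v(y)/R(y)+O^*(\delta)$, which gives (R2) for large $c_0$.

Finally let $y\equiv\tau$. Then $R(y)=0$, and summing \eqref{centres} gives $1=O^*(\delta^6t_0+\delta)$. For large $c_0$ this implies $t_0\ge\delta^{-5}$, so $\hat t\le2t_0$. Outside $\mathcal D$, every trigger is set to $\tau$ at rate at least $\delta^4$, and is set to $\bar\tau$ only by noise. In $\mathcal D$ it is set to $\bar\tau$ at rate $O^*(\delta)$. As in \eqref{triggers}, it has type $\bar\tau$ for an expected time $O^*(\delta\hat t)$. Together with \eqref{ports}, this shows that all nodes have type $\tau$ for an expected time of at least $t_0/2\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{module}]
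Let $\pi$ be the stationary distribution of the observed chain, and put $\nu_*=\min(\nu_0,\nu_1)$. Up to a common factor, the stationary probability of a module state is the expected time spent in it between two consecutive changes of centres, starting from $\pi$.

Noise changes some centre at rate at least $\nu_*$. So this time is at most $\pi(y\equiv\bar\chi)/\nu_*$ for the all-$\bar\chi$ state. By Lemma \ref{gadget}, it is at least $\pi(y\equiv\chi)$ for the all-$\chi$ state.

From a state at rest with $x\equiv\chi$, the next change in the module turns $o_{\bar\chi}$ into type $\chi$ with probability at least $\nu_*\delta^2$. Hence
\[
\pi(y\equiv\chi)\ge\nu_*\delta^2\,\pi(\text{at rest with }x\equiv\chi).
\]
The theorem follows from Lemma \ref{urns} and $Q^{-7}\ge\delta$.
\end{proof}

\subsection{The Unweighted Graphs}\label{sec:graphs}

Let $D$ be $\delta^{-20}$ times the denominator of $r$. Let $N=\delta^{-c}$, where $c=\max(60,\lceil1/\epsilon\rceil)$. For $u\in U$, let $\deg_0(u)$ be the number of shared edges at $u$, and let $\deg_1(u)$ be the number of all edges at $u$. Define
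\[
d_0(u)=\frac{D}{s_0(u)}-\deg_0(u),\qquad d_1(u)=\frac{rD}{s_1(u)}-\deg_1(u)-d_0(u).
\]
These are integers. By \eqref{sizes}, $d_0(u)\ge\delta D-|U|\ge1$ and $d_1(u)\ge(r-\delta)D-|U|\ge rD/2$.

Take $N$ disjoint copies of the module. Put their shared edges in both $G_R$ and $G_M$, and their mutant edges in $G_M$ only. Add two ordered sets $H_0,H_1$ of \emph{hubs}, with $|H_\tau|=\max_ud_\tau(u)$. Let $H=H_0\cup H_1$, and let $h$ be the first hub of $H_0$. Add the following edges.
\begin{itemize}
\item Join each copy of $u$ to the first $d_0(u)$ hubs of $H_0$, in both graphs.
\item Join each copy of $u$ to the first $d_1(u)$ hubs of $H_1$, in $G_M$ only.
\item Join $h$ to every hub of $H_1$, in both graphs.
\end{itemize}
The graphs are simple and nested. They are connected, since every node is within distance two of $h$ in $G_R$. We have
\[
|H|=O(\delta^{-26}),\qquad n=N|U|+|H|\le2N|U|\le\delta^{-c-1}.
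\]
So the construction takes polynomial time, and $N\ge n^{1-\epsilon}$.

Let $X$ be the continuous-time Moran process on these graphs. A copy of $u$ has degree $D/s_0(u)$ in $G_R$ and degree $rD/s_1(u)$ in $G_M$. A hub that is adjacent to a module node in one of the graphs has degree at least $N$ in that graph. This gives two facts.
\begin{enumerate}
\item[(F1)] A copy of $u$ of type $\tau$ acts on each of its neighbours in the graph of that type at rate $s_\tau(u)/D$.
\item[(F2)] The hubs act on any given module node at total rate at most $\max(r,1)|H|/N\le\delta^6/D$.
\end{enumerate}
We also need a lower bound on the supply of type $\chi$ from the hubs. For the analysis, we define a set $\mathcal A$ of states and two rates $b_+,b_-$.
\begin{itemize}
\item If $\chi=1$, then $\mathcal A$ is the set of states in which at least one of the first $\lceil rD/2\rceil$ hubs of $H_1$ is a mutant, and $b_+=b_-=\delta^7$.
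\item If $\chi=0$, then $\mathcal A$ is the set of states in which $h$ is a resident, $b_+=1/n$ and $b_-=rn$.
\end{itemize}
\begin{enumerate}
\item[(F3)] In $\mathcal A$, the hubs impose type $\chi$ on each module node at rate at least $b_+/(N|U|)$, and $X$ leaves $\mathcal A$ at rate at most $b_-$. Outside $\mathcal A$, if some module node has type $\chi$, then $X$ enters $\mathcal A$ at rate at least $b_+$.
\end{enumerate}
To check (F3), note that the hubs in the definition of $\mathcal A$ are adjacent to all module nodes in the graph of type $\chi$. So the first rate is at least $\min(r,1)/n\ge b_+/(N|U|)$. For $\chi=1$, a hub of $H_1$ can be made a resident only by $h$, at rate at most $1/N$. A mutant module node acts on the first $\lceil rD/2\rceil$ hubs of $H_1$ at total rate at least $r\delta^6/2\ge\delta^7$. For $\chi=0$, all mutants together reproduce at rate at most $rn$, and a resident module node acts on $h$ at rate at least $1/n$.

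\subsection{Domination by Independent Modules}

Put
\[
\kappa=\frac{b_+^2}{b_-+2b_+},\qquad \nu=\frac{\kappa}{N|U|}.
\]
Then $n^{-5}\le\nu\le\delta^6/D$. Let $Y$ consist of $N$ \emph{independent} modules, with strengths $s_\tau/D$, noise of type $\chi$ at rate $\nu$, and noise of type $\bar\chi$ at rate $\delta^6/D$. Each of them is the module of Section \ref{sec:module}, with noise rates $D\nu$ and $\delta^6$, slowed down by a factor $D$. Since $n$ and $1/\delta$ are polynomial in $\ell$, Theorem \ref{module} gives
\begin{equation}\label{bias}
\beta\ge2^\ell\delta^3n^{-10}\alpha\ge16\alpha .
\end{equation}

We construct $Y$ from independent Poisson processes of \emph{arrows}. A type-$\tau$ arrow from $u$ to $v$ gives $v$ type $\tau$ if $u$ has type $\tau$, and otherwise does nothing. A noise arrow sets its node to its type unconditionally. The arrows of one module have total rate at most $\delta^{-2}/D\le\delta^{18}$. We order states by inclusion of their sets of type-$\chi$ module nodes, and write $\preceq$ for this order. Every arrow preserves $\preceq$.

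Let $\zeta$ be the first time at which $Y$ has no node of type $\chi$.

\begin{lem}\label{domination}
Suppose that $X(0)\in\mathcal A$, and that $Y(0)$ is the restriction of $X(0)$ to the modules. Then there is a coupling in which $Y(t)\preceq X(t)$ for all $t<\zeta$.
\end{lem}

\begin{proof}
Let $\xi$ be a chain on $\{0,1\}$ that starts at $1$, moves up at rate $b_+$ and moves down at rate $b_-$. Let $Y'$ start at $Y(0)$ and evolve like $Y$, except that its noise of type $\chi$ has rate $\xi(t)\,b_+/(N|U|)$ at each node.

We first couple $X$ with $(\xi,Y')$. Suppose that $Y'\preceq X$, that $\xi\le\ind\{X\in\mathcal A\}$, and that $Y'$ has a node of type $\chi$. Consider a module node on which $X$ and $Y'$ agree. By (F1)--(F3), it changes to $\chi$ at least as fast in $X$ as in $Y'$, and to $\bar\chi$ at most as fast. Likewise, when $\ind\{X\in\mathcal A\}$ and $\xi$ agree, the former moves up at least as fast as the latter, and down at most as fast. These comparisons concern disjoint sets of transitions. We let corresponding transitions occur together at the smaller of their two rates. This preserves both inequalities until $Y'$ has no node of type $\chi$. After that time we let the processes run independently.

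Next we couple $Y'$ with $Y$. The type-$\chi$ noise arrows of $Y'$ arrive at total rate $b_+\xi(t)$, at independent uniform nodes. We have $\xi=1$ at time $0$ and at every arrival, so the arrival times form a renewal process. Its hazard rate at age $t$ is $b_+q(t)$, where $q(t)$ is the probability that $\xi(t)=1$ given no arrival in $(0,t]$. The forward equations give
\[
q(0)=1,\qquad q'=b_+(1-q)^2-b_-q .
\]
The right-hand side is positive at $q=b_+/(b_-+2b_+)$, so $q$ never falls below this value. Hence the hazard rate is always at least $\kappa$.

Keep an arrival that occurs at age $t$ with probability $\kappa/(b_+q(t))$. The kept arrivals have constant conditional intensity $\kappa$, so they form a Poisson process. It is independent of all the other kinds of arrows. Deleting the arrows that were not kept therefore produces a copy of $Y$, and $Y\preceq Y'$ at all times. We combine the two couplings along their common process $Y'$.
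\end{proof}

Put $p_*=n^{-5|U|}/e$ and $T=\lceil p_*^{-2}\rceil$. Then $T\ge n^3$, and $\ln T\le\delta^{-1}$ by \eqref{sizes}.

Once $Y$ has no node of type $\chi$, it stays so for one unit of time with probability $e^{-\kappa}\ge1/e$. Hence, for $s\le s'$,
\begin{equation}\label{hit}
\Pr\{s\le\zeta\le s'\}\le e\int_s^{s'+1}\Pr\{Y(t)\equiv\bar\chi\}\,dt .
\end{equation}

\begin{lem}\label{late}
Under the assumptions of Lemma \ref{domination}, type $\chi$ takes over in $X$ with probability at least $1-\Pr\{\zeta\le T\}-2^{-N-1}$.
\end{lem}

\begin{proof}
Prescribe any state of one module of $Y$. With probability at least $p_*$, during one unit of time each node receives exactly one noise arrow of its prescribed type, and no other arrow occurs in this module. So each state has stationary probability at least $p_*$. Also, the distance to stationarity at any time $t\ge T$ is at most $(1-p_*)^T\le p_*/2$. By independence, from every initial state and for all $t\ge T$,
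\begin{equation}\label{mixed}
\Pr\{Y(t)\equiv\chi\}\ge(\beta/2)^N,\qquad\Pr\{Y(t)\equiv\bar\chi\}\le(3\alpha/2)^N .
\end{equation}

Put $J=Nn^{3|H|}$ and $M=J\lceil N(2/\beta)^N\rceil$. Both $J$ and $T$ are $e^{o(N)}$. Call the times $T,2T,\dots,MT$ \emph{checkpoints}. We consider three bad events.
\begin{enumerate}
\item $T\le\zeta\le MT$. By \eqref{bias}, \eqref{hit} and \eqref{mixed}, this has probability at most
\[
eMT(3\alpha/2)^N\le e^{o(N)}(3/16)^N.
\]
\item $Y\equiv\chi$ holds at fewer than $J$ checkpoints. Split the checkpoints into $J$ consecutive groups of equal size. By \eqref{mixed} and the Markov property of $Y$, a given group contains no such checkpoint with probability at most $e^{-N}$. So this event has probability at most $Je^{-N}$.
\item All module nodes of $X$ have type $\chi$ at $J$ or more checkpoints, and yet $\chi$ never takes over. At each such checkpoint Lemma \ref{finish} applies with $j=|H|$. By the strong Markov property of $X$, and since $T\ge n^3$, this event has probability at most $(1-n^{-3|H|})^J\le e^{-N}$.
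\end{enumerate}
Each bound concerns only one of the two processes, so it holds under any coupling. Their sum is at most $2^{-N-1}$.

Use the coupling of Lemma \ref{domination}, and suppose that $\zeta>T$ and that no bad event occurs. Then $Y\preceq X$ up to time $MT$. So all module nodes of $X$ have type $\chi$ at $J$ or more checkpoints, and $\chi$ takes over.
\end{proof}

\subsection{Starting from a Single Mutant}

\begin{proof}[Proof of Theorem \ref{main}]
Start $X$ from one uniformly random mutant. We apply Lemma \ref{late} at the first time that $X$ is in $\mathcal A$, and we measure the time of $Y$ from that moment.

\medskip\noindent\emph{Case 1: $\Phi$ is true.} The initial mutant lies in a module with probability $1-|H|/n\ge1-\delta^{30}$. It is then replaced at rate at most $\delta^{18}$. While it survives, $X$ enters $\mathcal A$ at rate at least $\delta^7$. So with probability at least $1-2\delta^{11}$, the process enters $\mathcal A$ while some module node is a mutant.

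Start $Y$ from such a state, and put $t_1=\delta^{-12}$. That module node receives no resident arrow before time $t_1$ with probability at least $1-\delta^6$. Now let $t\ge t_1$. A node is a mutant in $Y(t)$ if, during $[t-t_1,t]$, it receives a mutant noise arrow and no resident arrow of any kind. These events are independent for different nodes. Each has probability at least $\nu t_1/4$, because $\nu t_1\le1$. Since $\kappa=\delta^7/3$,
\[
\Pr\{Y(t)\equiv0\}\le\exp(-\kappa t_1/4)=\exp(-\delta^{-5}/12).
\]
By \eqref{hit} and $\ln T\le\delta^{-1}$, we get
\[
\Pr\{\zeta\le T\}\le\delta^6+e(T+1)\exp(-\delta^{-5}/12)\le2\delta^6 .
\]
Lemma \ref{late} now gives $f\ge1-\delta\ge1-n^{-\gamma}$, with $\gamma=1/(c+1)$.

\medskip\noindent\emph{Case 2: $\Phi$ is false.} Call a module \emph{clean} if it has never contained a mutant. If the initial mutant is not $h$, then $X(0)\in\mathcal A$ and at least $N-1$ modules are clean.

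Suppose that the initial mutant is $h$. While at least $N/2$ modules are clean, their centres make $h$ a resident at total rate at least $N/(2D)$. Modules cease to be clean only through the action of hubs, at total rate at most $r|H|$. So the probability that more than $N/2$ modules cease to be clean before $X$ enters $\mathcal A$ is at most $(2rD|H|/N)^{N/2}\le4^{-N}$.

Except with that probability, $Y$ starts with at least $N/2$ all-resident modules. Run such a module and a stationary module with the same arrows. Since arrows preserve $\preceq$, the first is all-mutant only if the second is. At any given time this has probability $\alpha$, which is at most $1/16$ by \eqref{bias}. By independence and \eqref{hit},
\[
\Pr\{\zeta\le T\}\le e(T+1)\,16^{-N/2}.
\]
Lemma \ref{late} gives
\[
f\le4^{-N}+e(T+1)4^{-N}+2^{-N-1}\le2^{-N}\le2^{-n^{1-\epsilon}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
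Membership in PSPACE follows from Lemma \ref{pspace}. For hardness, pad $\Phi$ so that $n$ is large. Part 1 and the additive statement of Part 2 then follow directly from Theorem \ref{main}.

For the multiplicative statement, apply the theorem with $\epsilon/2$. The ratio between its two bounds exceeds the square of $2^{n^{1-\epsilon}}$, so an approximation within that factor decides $\Phi$. An FPRAS would decide $\Phi$ with bounded error in polynomial time.

For Part 3, we have $f(G_R,G_R;1)=1/n$ \cite{D14}. This value lies strictly between the two bounds of the theorem.
\end{proof}

\section{A Strategic Game View}\label{sec:game}

The payoffs in the game of \cite{MNRS} are $f$ and $1-f$, so Theorem \ref{main} says that they are hard to estimate. One might still hope to recognise a good strategy without estimating its payoff. For the residents, this is just as hard.

\begin{thm}\label{best}
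Fix rationals $r>0$ and $\epsilon\in(0,1/(r+1))$. Deciding whether $G_R$ is an $\epsilon$-best response to $G_M$ is PSPACE-complete, even for nested pairs.
\end{thm}

\begin{proof}
For membership, enumerate all connected graphs on $V$ and apply Lemma \ref{pspace} to each.

For hardness, take the pair given by Theorem \ref{main}, with $n$ large. If $\Phi$ is false, then $f(G_R,G_M;r)\le\epsilon$, so $G_R$ is an $\epsilon$-best response.

Suppose that $\Phi$ is true, and let the residents switch to the clique $K_n$. A lone mutant is then replaced at rate $1$, and it reproduces at rate $r$. Hence
\[
f(K_n,G_M;r)+\epsilon\le\frac{r}{r+1}+\epsilon<1-n^{-\gamma}\le f(G_R,G_M;r),
\]
and $G_R$ is not an $\epsilon$-best response. The theorem follows because PSPACE is closed under complement.
\end{proof}

The same proof applies if the residents may choose any strongly connected unweighted digraph.

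\section{Conclusions and Open Problems}

When both types share an undirected graph, simulation estimates the fixation probability within a small additive error in polynomial time. We have shown that giving the mutants additional edges makes this task PSPACE-hard, for every fixed rational fitness. Unless $\mathrm{BPP}=\mathrm{PSPACE}$, efficient algorithms for the two-graphs model must therefore restrict the graphs, as the algorithm of \cite{MNRS} does.

Our graphs have large and very unequal degrees, and we have not tried to keep the exponents in the reduction small. We do not know whether PSPACE-hardness persists for graphs of bounded degree, or for two regular graphs when $r$ is close to $1$. The regular case is of particular interest, because a regular graph used by both types has exactly the fixation probability of the clique \cite{L05}. Finally, Theorem \ref{best} concerns recognising a good response of the residents. It leaves open the complexity of finding one, and the corresponding questions for the mutants.

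\end{document}
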